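\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\D{\mathcal{D}}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\op{\bar p}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\Th{\Theta}
\def\la{\langle}
\def\ra{\rangle}
\def\sm{\tfrac12}
\def\gph{\operatorname{gph}}
\def\ssd{\mathrm{d}^2\delta_\Th(\oy,\olm)}

\begin{document}
\begin{center}
{\bf SUPERLINEAR CONVERGENCE OF THE SQP METHOD AND STABILITY OF KKT SYSTEMS
FOR ARBITRARY CLOSED CONSTRAINT SETS}
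\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The basic sequential quadratic programming (SQP)
method is known to converge superlinearly for convex, parabolically regular
constraint sets under the second-order sufficient condition, uniqueness of the
multiplier, and calmness of the multiplier mapping. We prove well-posedness and
primal-dual superlinear convergence for every closed constraint set. The
multiplier is assumed to be a regular normal, as it always is in the convex case,
and the other hypotheses are weakened to quadratic growth and a new qualification
condition. We also prove a converse. In dimension at least two, all localized SQP
sequences converge superlinearly, for all problems sharing the second-order data
at a given local minimizer, if and only if the solution map of the
Karush--Kuhn--Tucker system satisfies a mixed Lipschitz--H\"older estimate. This
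estimate is strictly weaker than isolated calmness.}

\section{Introduction}

We study the local behavior of the basic SQP method for the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\;\ph_0(x)\quad\mbox{subject to}\quad f(x)\in\Th,
\end{equation}
where $\ph_0\colon\R^n\to\R$ and $f\colon\R^n\to\R^m$ are ${\cal C}^2$-smooth and
$\Th\subset\R^m$ is closed. The method replaces $\ph_0$ by a quadratic model built
from the Hessian of the Lagrangian, linearizes $f$, and keeps $\Th$ unchanged.

For nonlinear programs, Bonnans \cite{bo} proved primal-dual superlinear
convergence when the multiplier is unique and the second-order sufficient
condition holds. Mohammadi, Mordukhovich and Sarabi \cite[Theorem~5.3]{mms}
extended this to convex sets $\Th$ that are parabolically regular and
parabolically derivable, assuming also that the multiplier mapping is calm. Their
proof rests on \cite[Theorem~4.2]{mms}, which identifies these hypotheses with
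local optimality together with {\em isolated calmness} of the solution map of the
Karush--Kuhn--Tucker (KKT) system. For ${\cal C}^2$-cone reducible sets, such a
characterization is due to Ding, Sun and Zhang \cite{dsz}. The later extensions
known to us also rely on the structure of $\Th$: Sarabi \cite{sa} treats convex
piecewise linear-quadratic models, and Nurkanovi\'c \cite{nu}, continuing the work
of Scholtes \cite{sch}, treats complementarity sets.

Our {\em first aim} is to show that {\em no structure of $\Th$ is needed}.
Theorem~\ref{main} gives the conclusion of \cite[Theorem~5.3]{mms}, with a sharper
estimate, for an arbitrary closed set. Convexity, parabolic regularity and
parabolic derivability are all dropped. The second-order sufficient condition is
relaxed to quadratic growth, and uniqueness and calmness of multipliers are
relaxed to a {\em parabolic qualification condition}. The usual proof scheme is
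not available in this generality. The KKT point may fail to be isolated, and the
basic constraint qualification, which normally makes the subproblems feasible, may
fail as well. We work instead with an exact penalty that needs only an isolated
multiplier.

Our {\em second aim} is to find the {\em exact hypothesis} under which all
localized SQP sequences converge superlinearly. Theorem~\ref{exact} shows that it
is a property that we call {\em parabolic isolated calmness}, in which
perturbations of the constraints enter through their square root. For all
semialgebraic sets, convex or not, and for the sets of \cite{mms}, it amounts at
local minimizers to quadratic growth together with the parabolic qualification
condition. In general, calmness of the multiplier mapping is not necessary for
primal-dual superlinear convergence, and the strict Robinson constraint
qualification is not sufficient.

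Section~\ref{s2} fixes the notation and the assumptions. Section~\ref{s3} contains
the penalization lemma and a second-order expansion along the graph of the normal
cone mapping. Section~\ref{s4} characterizes the two stability properties of KKT
systems just mentioned. Section~\ref{s5} proves the convergence theorem and its
converse, and tests the hypotheses on examples. Section~\ref{s6} lists some
remaining questions.

\section{Basic Constructions and Assumptions}\label{s2}

We follow the notation of \cite{rw}; $\B_r(x)$ is the closed Euclidean ball. The
{\em regular normal cone} $\widehat N_\Th(y)$ at $y\in\Th$ consists of all $\lm$
with $\la\lm,y'-y\ra\le o(\|y'-y\|)$ for $y'\in\Th$. The {\em limiting normal cone}
mapping $N_\Th$ has as its graph the closure of $\gph\widehat N_\Th$. Both cones
are empty outside $\Th$. With $L(x,\lm):=\ph_0(x)+\la\lm,f(x)\ra$, the
{\em solution map} of the canonically perturbed KKT system is
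\[
S(v,w):=\big\{z=(x,\lm)\;\big|\;\nabla_xL(x,\lm)=v,\;\;\lm\in N_\Th(f(x)+w)\big\}.
\]
The {\em multiplier mapping} at $\ox$ is
$M_{\ox}(v,w):=\{\lm\mid(\ox,\lm)\in S(v,w)\}$, and $\Lambda(\ox):=M_{\ox}(0,0)$ is
the set of multipliers. The following {\em standing assumption} is in force in all
the results below.

\medskip\noindent
{\bf(A)} The set $\Th$ is closed, $\oz=(\ox,\olm)\in S(0,0)$, and
$\olm\in\widehat N_\Th(f(\ox))$.
\medskip

The last inclusion is automatic if $\Th$ is convex. By \cite[Exercise~6.7]{rw}, it
is also automatic if $\ox$ is a local minimizer and $\nabla f(\ox)$ is surjective.
It cannot be omitted in general; see Example~\ref{ex3}. We abbreviate
\[
\oy:=f(\ox),\qquad A:=\nabla f(\ox),\qquad H:=\nabla^2_{xx}L(\ox,\olm).
\]
Another problem of the form \eqref{P} has the {\em same second-order data} at $\oz$
if it has the same $\Th$, $\nabla\ph_0(\ox)$, $\oy$, $A$ and $H$.

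The {\em quadratic growth condition} asks for $c>0$ and $R>0$ such that
\begin{equation}\label{qg}
\ph_0(x)\ge\ph_0(\ox)+c\|x-\ox\|^2\quad\mbox{for all }x\in\B_R(\ox)
\mbox{ with }f(x)\in\Th.
\end{equation}
For the indicator function $\delta_\Th$ and $t>0$, put
\[
q_t(e):=\frac{\delta_\Th(\oy+te)-t\la\olm,e\ra}{t^2/2},\qquad
\ssd(e):=\liminf_{t\downarrow0,\;e'\to e}q_t(e').
\]
The second subderivative $\ssd$ is positively homogeneous of degree two. The
function $\delta_\Th$ is {\em twice epi-differentiable} at $\oy$ for $\olm$ if for
all $e$ and $t_k\downarrow0$ there are $e_k\to e$ with $q_{t_k}(e_k)\to\ssd(e)$. The
{\em second-order sufficient condition} reads
\begin{equation}\label{sosc}
\la Hh,h\ra+\ssd(Ah)>0\quad\mbox{for all }h\ne0.
\end{equation}
For convex $\Th$ this is the condition of \cite{mms}, because then $\ssd=\infty$
outside the critical cone $K:=T_\Th(\oy)\cap\{\olm\}^\perp$. It is known that
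\eqref{sosc} implies \eqref{qg} for any closed set; cf.\ \cite{bm1}. To see this,
use Taylor's formula in the form
\begin{equation}\label{tay}
\ph_0(\ox+h)-\ph_0(\ox)+\la\olm,f(\ox+h)-y\ra
=\sm\la Hh,h\ra-\la\olm,y-\oy\ra+o(\|h\|^2),
\end{equation}
where the remainder does not depend on $y$. If \eqref{qg} fails, there are feasible
points $x_k=\ox+t_kh_k$ with $t_k\downarrow0$, $h_k\to h\ne0$ and
$\ph_0(x_k)\le\ph_0(\ox)+o(t_k^2)$. Then \eqref{tay} with $y=f(x_k)$ shows that $h$
violates \eqref{sosc}.

The {\em graphical derivative} $DN_\Th(\oy,\olm)(e)$ is the set of all $u$ for which
there are $t_k\downarrow0$ and $(e_k,u_k)\to(e,u)$ with
\begin{equation}\label{gd}
\olm+t_ku_k\in N_\Th(\oy+t_ke_k).
\end{equation}
The map $S$ is {\em isolatedly calm} at $\oz$ if there is $\ell\ge0$ with
\begin{equation}\label{ic}
\|x-\ox\|+\|\lm-\olm\|\le\ell(\|v\|+\|w\|)
\end{equation}
for all $(v,w,x,\lm)\in\gph S$ near $(0,0,\oz)$. If $\Lambda(\ox)=\{\olm\}$, then
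calmness of $M_{\ox}$ at $((0,0),\olm)$ means that \eqref{ic} holds for those of
these points with $x=\ox$. Inserting \eqref{gd} with $e=0$, we see that it implies
the {\em dual qualification condition}
\begin{equation}\label{dqc}
DN_\Th(\oy,\olm)(0)\cap\ker A^*=\{0\}.
\end{equation}
Since linearizing $f$ causes only errors of second order, a smaller derivative is
better suited to the SQP method.

\begin{Definition}[\bf parabolic qualification condition]
For $h\in\R^n$, let $\D(h)$ be the set of all $u\in\R^m$ for which there are
$t_k\downarrow0$, $(h_k,u_k)\to(h,u)$, and a bounded sequence
$\{r_k\}\subset\R^m$ with
\begin{equation}\label{pd}
\olm+t_ku_k\in N_\Th(\oy+t_kAh_k+t_k^2r_k).
\end{equation}
The {\em parabolic qualification condition} is
\begin{equation}\label{pqc}
\D(0)\cap\ker A^*=\{0\}.
\end{equation}
\end{Definition}

Directly from the definitions we have
\begin{equation}\label{incl}
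T_{N_\Th(\oy)}(\olm)\subset\D(0)\subset DN_\Th(\oy,\olm)(0).
\end{equation}
Thus \eqref{dqc} implies \eqref{pqc}. In turn, \eqref{pqc} implies that {\em $\olm$
is an isolated point of $\Lambda(\ox)$}. Indeed, if
$\lm_k\in\Lambda(\ox)\setminus\{\olm\}$ converge to $\olm$, then
$(\lm_k-\olm)/\|\lm_k-\olm\|$ clusters at a unit vector of $\D(0)\cap\ker A^*$.

By the {\em parabolically regular setting} we mean that $\Th$ is convex,
parabolically regular at $\oy$ for $\olm$, and parabolically derivable at $\oy$ for
every vector of $K$. It is used only for comparison, and we need just two facts
about it from \cite[Theorem~3.2 and Corollary~3.3]{mms}: $\delta_\Th$ is twice
epi-differentiable at $\oy$ for $\olm$, and $DN_\Th(\oy,\olm)(0)=K^*$. The first set
in \eqref{incl} equals $K^*$ for convex $\Th$. Hence in this setting \eqref{dqc} and
\eqref{pqc} both reduce to the {\em strict Robinson constraint qualification}
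$A\R^n+K=\R^m$.

\section{Exact Penalization and Related Issues}\label{s3}

Consider a family of problems
\[
\min_x\;\psi(x,p)\quad\mbox{subject to}\quad x\in\Gamma(p):=\{x\mid g(x,p)\in\Th\}
\]
with a finite-dimensional parameter $p$. We call it {\em admissible} at $\op$ if
$\psi$, $g$, $\nabla_x\psi$ and $\nabla_xg$ are continuous in $(x,p)$ and
\[
g(\ox,\op)=\oy,\qquad\nabla_x\psi(\ox,\op)=\nabla\ph_0(\ox),\qquad
\nabla_xg(\ox,\op)=A.
\]
For $\rho>0$ we use a penalty function of the sharp Lagrangian type
\cite[Example~11.58]{rw},
\[
\pi_\rho(x,y,p):=\psi(x,p)+\la\olm,g(x,p)-y\ra+\rho\|g(x,p)-y\|.
\]
The next lemma takes the place of metric regularity of the constraints. It is
important that $\rho$ can be arbitrarily small.

\begin{Lemma}[\bf exact penalization at an isolated multiplier]\label{pen}
Let $\olm$ be isolated in $\Lambda(\ox)$, let $(\psi,g)$ be admissible at $\op$, and
let $\rho,R>0$.

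{\bf(i)} There is $s>0$ such that for all $p\in\B_s(\op)$, $a\in\B_s(\ox)$ and
$b\in\Th\cap\B_s(\oy)$, some point $x'\in\Gamma(p)\cap\B_R(\ox)$ satisfies
$\psi(x',p)\le\pi_\rho(a,b,p)$.

{\bf(ii)} Let $(x,p)$ be sufficiently close to $(\ox,\op)$, let $x\in\Gamma(p)$, and
let $\psi(x,p)\le\psi(\cdot,p)$ on $\Gamma(p)\cap\B_R(\ox)$. Then there is
$\lm\in N_\Th(g(x,p))\cap\B_\rho(\olm)$ with
$\nabla_x\psi(x,p)+\nabla_xg(x,p)^*\lm=0$.
\end{Lemma}

\begin{proof}
Decreasing $\rho$ strengthens (i), so we may assume that no $\lm\in\Lambda(\ox)$ has
$\|\lm-\olm\|=\rho$. This sphere is compact and $\gph N_\Th$ is closed. Hence there
are $\eta>0$ and $r\in(0,R]$ such that
\begin{equation}\label{gap}
\|\nabla_x\psi(x,p)+\nabla_xg(x,p)^*\lm\|>\eta
\end{equation}
whenever $(x,y)\in E:=\B_r(\ox)\times(\Th\cap\B_r(\oy))$, $p\in\B_r(\op)$,
$\lm\in N_\Th(y)$ and $\|\lm-\olm\|=\rho$. Put
\[
F_{a,p}(x,y):=\pi_\rho(x,y,p)+\eta\|x-a\|.
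\]
The gradient of $\psi(\cdot,\op)+\la\olm,g(\cdot,\op)\ra$ vanishes at $\ox$, and $\olm$
is a regular normal. Therefore, for $y\in\Th$,
\[
F_{\ox,\op}(x,y)-F_{\ox,\op}(\ox,\oy)\ge
\rho\|g(x,\op)-y\|+\eta\|x-\ox\|-o(\|x-\ox\|+\|y-\oy\|).
\]
Since $\|y-\oy\|\le\|g(x,\op)-y\|+O(\|x-\ox\|)$, we can decrease $r$ so that
$(\ox,\oy)$ is the only minimizer of $F_{\ox,\op}$ on the compact set $E$. By
continuity, the minimizers of $F_{a,p}$ on $E$ tend to $(\ox,\oy)$ as
$(a,p)\to(\ox,\op)$. Choose $s\in(0,r)$ so that, for $a\in\B_s(\ox)$ and
$p\in\B_s(\op)$, each such minimizer $(x',y')$ has $\|x'-\ox\|<r$ and
$\|y'-\oy\|<r$.

Suppose that $g(x',p)\ne y'$. Then $\pi_\rho(\cdot,\cdot,p)$ is differentiable at
$(x',y')$. Set
\[
\lm:=\olm+\rho\,\frac{g(x',p)-y'}{\|g(x',p)-y'\|}.
\]
Minimality in $y$ gives $\lm\in\widehat N_\Th(y')$, and minimality in $x$ gives
$\|\nabla_x\psi(x',p)+\nabla_xg(x',p)^*\lm\|\le\eta$. This contradicts \eqref{gap}.
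Hence $g(x',p)=y'\in\Th$, and (i) follows from
\[
\psi(x',p)\le F_{a,p}(x',y')\le F_{a,p}(a,b)=\pi_\rho(a,b,p).
\]

To prove (ii), take $s$ from (i) and put $y:=g(x,p)$. For $(x,p)$ close to
$(\ox,\op)$, the numbers $\|x-\ox\|$, $\|y-\oy\|$ and $\|p-\op\|$ are less than $s$.
By (i), $\pi_\rho(a,b,p)\ge\psi(x,p)=\pi_\rho(x,y,p)$ for all
$(a,b)\in\R^n\times\Th$ near $(x,y)$. The function $\pi_\rho(\cdot,\cdot,p)$ is
locally Lipschitz, and by the chain rule \cite[Theorem~10.6]{rw} its subgradients at
$(x,y)$ have the form $(\nabla_x\psi(x,p)+\nabla_xg(x,p)^*\lm,-\lm)$ with
$\lm\in\B_\rho(\olm)$. By the optimality condition \cite[Theorem~8.15]{rw}, the
negative of one of them belongs to $\{0\}\times N_\Th(y)$.
\end{proof}

As a first consequence, quadratic growth extends to infeasible points and depends
only on the second-order data.

\begin{Proposition}[\bf growth outside the feasible set]\label{grow}
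If $\olm$ is isolated in $\Lambda(\ox)$, the following assertions are equivalent.

{\bf(i)} The quadratic growth condition \eqref{qg} holds.

{\bf(ii)} There is $c>0$ such that, for each $\rho>0$ and all
$(x,y)\in\R^n\times\Th$ in a neighborhood of $(\ox,\oy)$ depending on $\rho$,
\begin{equation}\label{g1}
\ph_0(x)-\ph_0(\ox)+\la\olm,f(x)-y\ra+\rho\|f(x)-y\|\ge c\|x-\ox\|^2.
\end{equation}

{\bf(iii)} There is $\gamma>0$ such that, for each $\rho>0$ and all
$(h,y)\in\R^n\times\Th$ in a neighborhood of $(0,\oy)$ depending on $\rho$,
\begin{equation}\label{g2}
\sm\la Hh,h\ra-\la\olm,y-\oy\ra+\rho\|y-\oy-Ah\|\ge\gamma\|h\|^2.
\end{equation}
\end{Proposition}

\begin{proof}
Given (i), apply Lemma~\ref{pen}(i) to $\psi:=\ph_0-c\|\cdot-\ox\|^2$ and $g:=f$,
with $c$ and $R$ from \eqref{qg}. Since $\psi(x')\ge\ph_0(\ox)$, we obtain (ii) with
the same $c$.

Take $C>0$ with $\|f(\ox+h)-\oy-Ah\|\le C\|h\|^2$ for small $h$. Under (ii), formula
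\eqref{tay} bounds the left-hand side of \eqref{g2} from below by
$(c-\rho C)\|h\|^2-o(\|h\|^2)$. This gives (iii) with $\gamma=c/2$ for
$\rho\le c/(4C)$, and hence for all $\rho$. Finally, \eqref{g2} with $y=f(\ox+h)$ and
$\rho=\gamma/(2C)$ gives (i) by \eqref{tay}.
\end{proof}

The preceding results are enough to control minimizers. To control all KKT points
by growth conditions, we use the following property. It says that the trapezoid rule
evaluates the integral of $\la\lm,dy\ra$, which formally vanishes along
$\gph N_\Th$, up to an error of higher than second order.

\begin{Definition}[\bf trapezoid property]
The set $\Th$ has the {\em trapezoid property} at $(\oy,\olm)$ if
$\la\lm+\olm,y-\oy\ra=o(\|(y,\lm)-(\oy,\olm)\|^2)$ as $(y,\lm)\to(\oy,\olm)$ in
$\gph N_\Th$.
\end{Definition}

By normalizing and passing to subsequences, we see that this holds if and only if
\begin{equation}\label{trap}
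q_{t_k}(e_k)=-2\la\olm,e_k\ra/t_k\to\la u,e\ra
\end{equation}
for all $t_k\downarrow0$ and $(e_k,u_k)\to(e,u)$ satisfying \eqref{gd}. Expansions of
this kind are familiar from the theory of semismooth Newton methods; cf.\
\cite{gf}. The two arguments in the next proof are adapted from the proof of
\cite[Theorem~4.2]{mms} and from Drusvyatskiy and Ioffe \cite{di}, respectively.

\begin{Proposition}[\bf sets with the trapezoid property]\label{tp}
The trapezoid property holds in each of the following cases.

{\bf(i)} $\Th$ is convex and $\delta_\Th$ is twice epi-differentiable at $\oy$ for
$\olm$. This includes the parabolically regular setting.

{\bf(ii)} $\Th$ is semialgebraic or, more generally, definable in an o-minimal
structure on the real field.
\end{Proposition}

\begin{proof}
In case (i), the inclusion \eqref{gd} says that $2u_k$ is a subgradient of the
convex function $q_{t_k}\ge0$ at $e_k$. As $q_{t_k}(0)=0$, we get
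$0\le q_{t_k}(e_k)\le2\la u_k,e_k\ra$. Let $\alpha$ be a cluster point of this
bounded sequence, so that $\ssd(e)\le\alpha$. Given $s>0$, choose $e'_k\to se$ with
$q_{t_k}(e'_k)\to s^2\ssd(e)$. The subgradient inequality at $e_k'$ gives in the limit
$s^2\alpha\ge\alpha+2(s-1)\la u,e\ra$. Dividing by $s-1$ and letting $s\to1$ from
both sides, we find $\alpha=\la u,e\ra$. This proves \eqref{trap}.

In case (ii), we use definable choice, the monotonicity theorem and Whitney
stratification; see \cite{dm}. Suppose that the property fails. Then for some
$\ve>0$ the definable set
\[
E:=\big\{(y,\lm)\in\gph N_\Th\;\big|\;
|\la\lm+\olm,y-\oy\ra|>\ve\|(y,\lm)-(\oy,\olm)\|^2\big\}
\]
accumulates at $(\oy,\olm)$. So there is a definable curve $(y(t),\lm(t))\in E$,
defined for small $t>0$, whose distance to $(\oy,\olm)$ equals $t$. For small $t$ it
is ${\cal C}^1$, and the components of its derivative are monotone. Their limits as
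$t\downarrow0$ are finite because the difference quotients at $0$ are bounded.
Denote the limit of $(y'(t),\lm'(t))$ by $(e,u)$.

For small $t$, the curve $y(t)$ stays in one stratum of a finite definable Whitney
stratification of $\Th$. Limiting normals to $\Th$ at a point are orthogonal to the
stratum through that point \cite[Proposition~4]{bdls}. Thus
$\la\lm(t),y'(t)\ra=0$, and so
\[
\frac{d}{dt}\la\olm,y(t)-\oy\ra=-\la\lm(t)-\olm,y'(t)\ra=-t\la u,e\ra+o(t).
\]
Integration gives $2\la\olm,y(t)-\oy\ra=-t^2\la u,e\ra+o(t^2)$. Adding
$\la\lm(t)-\olm,y(t)-\oy\ra=t^2\la u,e\ra+o(t^2)$ contradicts the definition of $E$.
\end{proof}

\section{Robust Stability of KKT Systems with Closed Constraint Sets}\label{s4}

We now introduce the stability property that governs the SQP method.

\begin{Definition}[\bf parabolic isolated calmness]
The map $S$ has the {\em parabolic isolated calmness} property at $\oz$ if for every
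$\ve>0$ there are $\ell\ge0$ and a neighborhood $W$ of $(0,0,\oz)$ such that
\begin{equation}\label{pic}
\|z-\oz\|\le\ell\|v\|+\ve\|w\|^{1/2}\quad\mbox{for all }(v,w,z)\in W\cap\gph S.
\end{equation}
\end{Definition}

Isolated calmness clearly implies this property. Estimates mixing the exponents $1$
and $1/2$ are classical for primal solutions; see \cite{bs,gk}. Here the multiplier
is estimated too, and the coefficient of the square root is arbitrarily small.
Assertion (ii) below is the Levy--Rockafellar criterion \cite{dr}, and (i) is its
parabolic counterpart.

\begin{Proposition}[\bf derivative criteria]\label{crit}
{\bf(i)} $S$ has the parabolic isolated calmness property at $\oz$ if and only if
\begin{equation}\label{cr}
Hh+A^*u=0,\quad u\in\D(h)\quad\Longrightarrow\quad(h,u)=(0,0).
\end{equation}

{\bf(ii)} $S$ is isolatedly calm at $\oz$ if and only if \eqref{cr} holds with
$DN_\Th(\oy,\olm)(Ah)$ in place of $\D(h)$.
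\end{Proposition}

\begin{proof}
Let $(h,u)$ satisfy the premise of \eqref{cr}, with sequences as in \eqref{pd}. Put
\[
z_k:=\oz+t_k(h_k,u_k),\qquad v_k:=\nabla_xL(z_k),\qquad
w_k:=\oy+t_kAh_k+t_k^2r_k-f(x_k).
\]
Then $z_k\in S(v_k,w_k)$, $v_k=o(t_k)$, and $\|w_k\|\le Ct_k^2$ for some $C$. If
\eqref{pic} holds, division by $t_k$ yields $\|(h,u)\|\le\ve\sqrt C$ for every
$\ve>0$.

Conversely, if the property fails, there are $\ve>0$ and
$(v_k,w_k,z_k)\to(0,0,\oz)$ in $\gph S$ with
$t_k:=\|z_k-\oz\|>k\|v_k\|+\ve\|w_k\|^{1/2}$. Along a subsequence,
$(h_k,u_k):=(z_k-\oz)/t_k$ converges to a unit vector $(h,u)$. Since $v_k=o(t_k)$
and $f(x_k)+w_k=\oy+t_kAh_k+O(t_k^2)$, this vector violates \eqref{cr}.
Assertion (ii) is proved in the same way, with $o(t_k)$ in place of $O(t_k^2)$.
\end{proof}

\begin{Theorem}[\bf characterization of parabolic isolated calmness]\label{stab}
Consider the assertions:

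{\bf(i)} $\ox$ is a local minimizer of \eqref{P}, and $S$ has the parabolic isolated
calmness property at $\oz$.

{\bf(ii)} Conditions \eqref{qg} and \eqref{pqc} hold.

\noindent Then {\rm(i)} implies {\rm(ii)}, and the converse holds under the
trapezoid property. Moreover, {\rm(ii)} always implies that
${\rm dist}(\oz;S(v,w))\to0$ as $(v,w)\to(0,0)$.
\end{Theorem}

\begin{proof}
Assume (i). Taking $h=0$ in \eqref{cr} gives \eqref{pqc}, so Lemma~\ref{pen} is
applicable. Let $\ox$ minimize $\ph_0$ over the set $\Omega$ of feasible points in
$\B_R(\ox)$. If quadratic growth fails, there are $a_k\in\Omega$ with
$0<\tau_k:=\|a_k-\ox\|\to0$ and $\ph_0(a_k)\le\ph_0(\ox)+\tau_k^2/k$. Let $x_k$
minimize $\ph_0+(4/k)\|\cdot-a_k\|^2$ over $\Omega$. Comparison with $a_k$ shows that
$\|x_k-a_k\|\le\tau_k/2$. Apply Lemma~\ref{pen}(ii), for every $\rho>0$, to
$\psi(x,(\nu,a)):=\ph_0(x)+4\nu\|x-a\|^2$ and $g:=f$ with $\op=(0,\ox)$. It gives
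$\lm_k\to\olm$ such that
\[
(x_k,\lm_k)\in S(v_k,0),\qquad v_k:=-(8/k)(x_k-a_k).
\]
Then \eqref{pic} yields $\tau_k/2\le\|x_k-\ox\|\le4\ell\tau_k/k$, which is false for
large $k$. Thus (ii) holds.

Assume (ii) and the trapezoid property. Let $(h,u)$ satisfy the premise of
\eqref{cr}, with sequences as in \eqref{pd}. Write \eqref{g2} at
$(t_kh_k,\oy+t_kAh_k+t_k^2r_k)$, divide by $t_k^2$, and use \eqref{trap} with
$e_k=Ah_k+t_kr_k$. In the limit,
\[
\gamma\|h\|^2\le\sm\la Hh,h\ra+\sm\la u,Ah\ra+\rho\sup_k\|r_k\|=\rho\sup_k\|r_k\|.
\]
As $\rho>0$ is arbitrary, $h=0$. Then $u=0$ by \eqref{pqc}, and (i) follows.

For the last claim, take $p=(v,w)$, $\psi=\ph_0-\la v,\cdot\ra$, $g=f+w$, and $R$
from \eqref{qg}. By Lemma~\ref{pen}(i) with $(a,b)=(\ox,\oy)$, for small $p$ the
function $\psi(\cdot,p)$ has a minimizer $x_p$ on $\Gamma(p)\cap\B_R(\ox)$, with value
at most $\ph_0(\ox)+o(1)$. Condition \eqref{qg} forces $x_p\to\ox$, and
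Lemma~\ref{pen}(ii) provides multipliers tending to $\olm$.
\end{proof}

The same tools characterize ordinary isolated calmness.

\begin{Theorem}[\bf second-order characterization of isolated calmness]\label{iso}
If $\ox$ is a local minimizer of \eqref{P} and $S$ is isolatedly calm at $\oz$, then
\eqref{sosc} and \eqref{dqc} hold. The converse is true under the trapezoid
property.
\end{Theorem}

\begin{proof}
Proposition~\ref{crit}(ii) gives \eqref{dqc}. Theorem~\ref{stab} and
Proposition~\ref{grow} give \eqref{qg} and \eqref{g1} with a common constant $c$.
With $\ell$ from \eqref{ic}, fix $\kappa\in(0,c)$ such that $2\kappa\ell<1$. For
$j=1,2,\ldots$, let $(x_j,y_j)$ minimize
\[
F_j(x,y):=\ph_0(x)-\ph_0(\ox)+\la\olm,f(x)-y\ra+j\|f(x)-y\|^2-\kappa\|x-\ox\|^2
\]
over $\B_R(\ox)\times(\Th\cap\B_R(\oy))$. Since $F_j(x_j,y_j)\le0$, we have
$w_j:=y_j-f(x_j)\to0$, and then $(x_j,y_j)\to(\ox,\oy)$ by \eqref{qg}. For each
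$\rho>0$, inequality \eqref{g1} gives $j\|w_j\|^2\le\rho\|w_j\|$ for large $j$.
Therefore $\lm_j:=\olm-2jw_j\to\olm$. The first-order optimality conditions say that
$(x_j,\lm_j)\in S(2\kappa(x_j-\ox),w_j)$, and so
\[
\|x_j-\ox\|+2j\|w_j\|\le\ell\big(2\kappa\|x_j-\ox\|+\|w_j\|\big)
\]
for large $j$. If also $2j>\ell$, this forces $(x_j,y_j)=(\ox,\oy)$. Fix such a $j$.
Then $F_j(\ox+th,\oy+te)\ge0$ for small $t>0$ and $e$ near $Ah$ with
$\oy+te\in\Th$. Divide by $t^2/2$, let $t\downarrow0$ and $e\to Ah$, and use
\eqref{tay}. The result is $\la Hh,h\ra+\ssd(Ah)\ge2\kappa\|h\|^2$.

Conversely, \eqref{sosc} implies local optimality. If $Hh+A^*u=0$ and
$u\in DN_\Th(\oy,\olm)(Ah)$, then \eqref{trap} gives
$\ssd(Ah)\le\la u,Ah\ra=-\la Hh,h\ra$. Hence $h=0$ by \eqref{sosc} and $u=0$ by
\eqref{dqc}, and Proposition~\ref{crit}(ii) applies.
\end{proof}

\begin{Remark}[\bf comparison with known stability results]
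Theorem~\ref{iso} and the last claim of Theorem~\ref{stab} extend the
characterizations of robust isolated calmness in \cite[Theorem~24]{dsz} and
\cite[Theorem~4.2]{mms} to all the sets of Proposition~\ref{tp}. Benko and Mehlitz
\cite{bm2} study isolated calmness of perturbation mappings for general composite
problems through graphical derivatives, with the semismooth$^*$ Newton method in
view. Theorem~\ref{stab} has predecessors that involve neither multipliers nor
constraint perturbations. Strong metric subregularity of the subdifferential at a
local minimizer implies quadratic growth \cite{dmn}. The converse holds, under
continuity assumptions, for semialgebraic functions \cite{di} and for prox-regular,
twice epi-differentiable functions \cite{chnt}.
\end{Remark}

\section{Superlinear Convergence of the Basic SQP Method and Its Converse}\label{s5}

At the current iterate $z=(x,\lm)$, the subproblem of the basic SQP method is to
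minimize $\psi(\xi,z)$ over $\xi\in\Gamma(z)=\{\xi\mid g(\xi,z)\in\Th\}$, where from
now on
\[
\psi(\xi,z):=\la\nabla\ph_0(x),\xi-x\ra+\sm\la\nabla^2_{xx}L(z)(\xi-x),\xi-x\ra,
\qquad g(\xi,z):=f(x)+\nabla f(x)(\xi-x).
\]
With $z$ as the parameter, this family is admissible at $\oz$. An {\em SQP step} from
$z$ is a KKT pair $z^+=(x^+,\lm^+)$ of the subproblem:
\begin{equation}\label{step}
\nabla\ph_0(x)+\nabla^2_{xx}L(z)(x^+-x)+\nabla f(x)^*\lm^+=0,\qquad
\lm^+\in N_\Th(g(x^+,z)).
\end{equation}
The step is {\em $\delta$-localized} if $\|z^+-z\|\le\delta$. This is the restriction
used in \cite{mms}, and it is needed already for nonlinear programs. The step is
{\em $\delta$-minimizing} if, in addition, $x^+$ minimizes $\psi(\cdot,z)$ over
$\Gamma(z)\cap\B_\delta(x)$.

\begin{Algorithm}[\bf basic SQP method]\label{alg}
Choose $z_0=(x_0,\lm_0)$. For $k=0,1,\ldots$, let $z_{k+1}$ be an SQP step from
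$z_k$.
\end{Algorithm}

The algorithm is {\em well defined} with steps of a given kind if such a step exists
at each iteration, whichever such steps were chosen before. We aim at the estimate
\begin{equation}\label{rate}
\|z_{k+1}-\oz\|=o(\|x_k-\ox\|),
\end{equation}
which makes both $\{z_k\}$ and $\{x_k\}$ converge Q-superlinearly.

Write $t:=\|x-\ox\|$ and $v(z):=\nabla_xL(x,\olm)+\nabla^2_{xx}L(z)(\ox-x)$. By
Taylor's formula there are $C>0$ and a function $\omega$, with $\omega(z)\to0$ as
$z\to\oz$, such that for $z$ near $\oz$ and all $h\in\R^n$,
\begin{equation}\label{err}
\begin{gathered}
\|v(z)\|\le\omega(z)t,\qquad\|\nabla^2_{xx}L(z)-H\|\le\omega(z),\\
\|g(\ox+h,z)-\oy-Ah\|\le Ct(t+\|h\|).
\end{gathered}
\end{equation}

\begin{Lemma}[\bf limits of slow steps]\label{slow}
Let $z_k^+$ be an SQP step from $z_k$, where $z_k\to\oz$,
$0<\tau_k:=\|z_k^+-\oz\|\to0$, and $\|x_k-\ox\|=O(\tau_k)$. Then every cluster point
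$(h,u)$ of $(z_k^+-\oz)/\tau_k$ is a unit vector with $Hh+A^*u=0$ and $u\in\D(h)$.
\end{Lemma}

\begin{proof}
Put $(h_k,u_k):=(z_k^+-\oz)/\tau_k$. The equation in \eqref{step} can be written as
\[
v(z_k)/\tau_k+\nabla^2_{xx}L(z_k)h_k+\nabla f(x_k)^*u_k=0,
\]
and $v(z_k)/\tau_k\to0$ by \eqref{err}. Also by \eqref{err},
$g(x_k^+,z_k)=\oy+\tau_kAh_k+O(\tau_k^2)$. So the inclusion in \eqref{step} has the
form \eqref{pd}.
\end{proof}

\begin{Theorem}[\bf solvability of subproblems and one-step estimate]\label{solv}
Assume \eqref{qg} and \eqref{pqc}. Then there is $\delta_0>0$ such that the following
holds for every $\delta\in(0,\delta_0]$. A $\delta$-minimizing step exists from every
$z$ sufficiently close to $\oz$, and, uniformly over all such steps,
\begin{equation}\label{one}
\|z^+-\oz\|=o(\|x-\ox\|)\quad\mbox{as }z\to\oz.
\end{equation}
\end{Theorem}

\begin{proof}
By \eqref{pqc} and Proposition~\ref{grow}, we can choose $\delta_0$ so that
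$\Lambda(\ox)\cap\B_{\delta_0}(\olm)=\{\olm\}$ and \eqref{g2} holds with $\rho=1$
whenever $\|h\|\le2\delta_0$, $y\in\Th$ and $\|y-\oy\|\le2\delta_0(\|A\|+1)$. Fix
$\delta\in(0,\delta_0]$. For $z$ near $\oz$ we have
$\B_{\delta/2}(\ox)\subset\B_\delta(x)\subset\B_{2\delta}(\ox)$. By \eqref{err},
inequality \eqref{g2} with $\rho=1$ then applies to $(\xi-\ox,g(\xi,z))$ for every
$\xi\in\Gamma(z)\cap\B_\delta(x)$.

We begin with the primal variable. Put
$\sigma(z):=\psi(\ox,z)+\la\olm,g(\ox,z)-\oy\ra$. Expanding the quadratic function
$\psi(\cdot,z)+\la\olm,g(\cdot,z)\ra$ at $\ox$ gives the identity
\begin{equation}\label{id}
\psi(\ox+h,z)=\sigma(z)+\la v(z),h\ra+\sm\la\nabla^2_{xx}L(z)h,h\ra
-\la\olm,g(\ox+h,z)-\oy\ra.
\end{equation}
Let $\rho>0$, and apply Lemma~\ref{pen}(i) with $R=\delta/2$ and $(a,b)=(\ox,\oy)$. For
$z$ in a neighborhood of $\oz$ depending on $\rho$, the compact set
$\Gamma(z)\cap\B_\delta(x)$ is nonempty, and every minimizer $x^+=\ox+h$ of
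$\psi(\cdot,z)$ on it satisfies
\[
\psi(x^+,z)\le\pi_\rho(\ox,\oy,z)\le\sigma(z)+\rho Ct^2.
\]
Combining this with \eqref{id}, \eqref{err} and \eqref{g2}, we get
\begin{equation}\label{key}
(\gamma-\omega(z))\|h\|^2\le\omega(z)t\|h\|+\rho Ct(2t+\|h\|),
\end{equation}
provided that \eqref{g2} applies to $(h,g(x^+,z))$ with this $\rho$. It does for
$\rho=1$, so $\|h\|\le C't$ for some constant $C'$ and all $z$ near $\oz$. Hence
$(h,g(x^+,z))\to(0,\oy)$ as $z\to\oz$, and \eqref{key} holds for each $\rho>0$ once
$z$ is close enough to $\oz$. Its right-hand side is at most
$[\omega(z)C'+\rho C(2+C')]t^2$. Since $\rho$ is arbitrary,
\begin{equation}\label{prim}
\|x^+-\ox\|=o(t)\quad\mbox{as }z\to\oz,
\end{equation}
uniformly over the minimizers.

Next we turn to the multipliers. Lemma~\ref{pen}(ii) with $R=\rho=\delta/2$ gives
$\lm^+\in\B_{\delta/2}(\olm)$ satisfying \eqref{step}. For $z$ near $\oz$, the pair
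$(x^+,\lm^+)$ is thus a $\delta$-minimizing step. For arbitrary $\delta$-minimizing
steps, \eqref{prim} and \eqref{step} show that each cluster point of $\lm^+$ as
$z\to\oz$ belongs to $\Lambda(\ox)\cap\B_\delta(\olm)$. Therefore $z^+\to\oz$.

If \eqref{one} fails, there are $\ve>0$, $z_k\to\oz$, and $\delta$-minimizing steps
$z_k^+$ with $\|z_k^+-\oz\|>\ve\|x_k-\ox\|$. The unit vector $(h,u)$ provided by
Lemma~\ref{slow} has $h=0$ by \eqref{prim}. This contradicts \eqref{pqc}.
\end{proof}

We can now prove the first main result.

\begin{Theorem}[\bf superlinear convergence for arbitrary closed sets]\label{main}
Let $\Th$ be any closed set, and let $\oz$ satisfy {\rm(A)}. Assume the quadratic
growth condition \eqref{qg} and the parabolic qualification condition \eqref{pqc}.
Then for every sufficiently small $\delta>0$ and every $z_0$ sufficiently close to
$\oz$, Algorithm~{\rm\ref{alg}} with $\delta$-minimizing steps is well defined. Every
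sequence it generates satisfies $\|z_{k+1}-z_k\|\le\delta$ and converges to $\oz$ at
the rate \eqref{rate}.
\end{Theorem}

\begin{proof}
By Theorem~\ref{solv}, there is a ball centered at $\oz$ from each point of which
$\delta$-minimizing steps exist and all satisfy $\|z^+-\oz\|\le\sm\|z-\oz\|$. Iterates
starting in this ball stay in it and converge to $\oz$. Then \eqref{one} gives
\eqref{rate}.
\end{proof}

The second main result determines when {\em any} localized KKT pair of the subproblem
may be taken.

\begin{Theorem}[\bf necessary and sufficient conditions for superlinear convergence]
\label{exact}
Let $\Th$ be any closed set, let $\oz$ satisfy {\rm(A)}, and let $\ox$ be a local
minimizer of \eqref{P}. Consider the assertions:

{\bf(i)} $S$ has the parabolic isolated calmness property at $\oz$.

{\bf(ii)} For every problem with the same second-order data at $\oz$, every
sufficiently small $\delta>0$, and every $z_0$ sufficiently close to $\oz$,
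Algorithm~{\rm\ref{alg}} with $\delta$-localized steps is well defined, and every
sequence it generates converges to $\oz$ at the rate \eqref{rate}.

{\bf(iii)} For every problem with the same second-order data at $\oz$, every sequence
of Algorithm~{\rm\ref{alg}} that converges to $\oz$ satisfies
$\|z_{k+1}-\oz\|=o(\|z_k-\oz\|)$.

{\bf(iv)} Conditions \eqref{qg} and \eqref{pqc} hold.

\noindent Then {\rm(i)$\Rightarrow$(ii)$\Rightarrow$(iii)}, and these three assertions
are equivalent if $n\ge2$. Furthermore, {\rm(i)$\Rightarrow$(iv)}, and
{\rm(iv)$\Rightarrow$(i)} under the trapezoid property, in particular for every
semialgebraic set $\Th$.
\end{Theorem}

\begin{proof}
The claims about (iv) follow from Theorem~\ref{stab} and Proposition~\ref{tp}.
Assertion (ii) implies (iii), since a sufficiently late tail of a sequence converging
to $\oz$ is $\delta$-localized and starts near $\oz$.

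\medskip\noindent{\em Proof of} (i)$\Rightarrow$(ii).
By Proposition~\ref{crit} and Theorem~\ref{stab}, conditions \eqref{cr}, \eqref{pqc}
and \eqref{qg} hold. The first two depend only on the second-order data, as does
(A). By Proposition~\ref{grow}(iii), the third one also passes to every problem with
these data. So it is enough to treat \eqref{P} itself.

Lemma~\ref{slow} with $z_k\equiv\oz$ and \eqref{cr} show that $\oz$ is the only SQP
step from $\oz$ in some ball $\B_{\delta_1}(\oz)$. Let
$0<\delta\le\min\{\delta_0,\delta_1\}$. By Theorem~\ref{solv}, $\delta$-localized steps
$z^+$ exist from all $z$ near $\oz$. As $z\to\oz$, their cluster points are
$\delta$-localized steps from $\oz$, because $\gph N_\Th$ is closed. Thus $z^+\to\oz$.
If \eqref{one} failed for these steps, Lemma~\ref{slow} would contradict \eqref{cr}.
We conclude as in Theorem~\ref{main}.

\medskip\noindent{\em Proof of} (iii)$\Rightarrow$(i) {\em for} $n\ge2$.
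Suppose that (i) fails, and translate so that $\ox=0$. We first write down a sequence
that does not converge superlinearly, and then build a problem that generates it. By
Proposition~\ref{crit}, there are $t_j\downarrow0$, $(h_j,u_j)\to(h,u)\ne(0,0)$ and
bounded $r_j$ with $Hh+A^*u=0$ and
\[
\olm+t_ju_j\in N_\Th(Y_j),\qquad Y_j:=\oy+t_jAh_j+t_j^2r_j.
\]
We may assume that $h_j\ne0$. Indeed, if $h_j=0$, replace it by a vector $h_j'$ of
length $t_j$ and replace $r_j$ by $r_j-Ah_j'/t_j$, which leaves $Y_j$ unchanged.
Passing to a subsequence, we arrange that $r_j\to r$, that $h_j/\|h_j\|$ converges,
and that $t_{j+1}=o(\|t_jh_j\|^2)$. Since $n\ge2$, there is a unit vector $d$ with
$\la d,h_j\ra=o(\|h_j\|)$. Define $z_k=(x_k,\lm_k)$ and $y_k$ by
\[
z_{2j}:=(t_jd,\olm),\quad y_{2j}:=\oy,\qquad
z_{2j+1}:=(t_jh_j,\olm+t_ju_j),\quad y_{2j+1}:=Y_j.
\]
Then $x_k\ne0$, $\lm_k\in N_\Th(y_k)$, $z_k\to\oz$, and
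\begin{equation}\label{seq}
\|z_{k+1}-\oz\|=O(\|x_k\|),\qquad Hx_{k+1}+A^*(\lm_{k+1}-\olm)=o(\|x_k\|).
\end{equation}
The convergence is not superlinear, since
$\|z_{2j+1}-\oz\|/\|z_{2j}-\oz\|\to\|(h,u)\|>0$.

Consider the quadratic functions
\[
\hat f(x):=\oy+Ax-\la d,x\ra^2r,\qquad
\hat\ph(x):=\la\nabla\ph_0(0),x\ra+\sm\la Hx,x\ra+\la\olm,r\ra\la d,x\ra^2.
\]
Their Lagrangian satisfies $\nabla_x\hat L(x,\olm)=Hx$, so they have the required
second-order data. Along our sequence, the residuals in \eqref{step} are
\begin{align*}
\alpha_k&:=y_{k+1}-\hat f(x_k)-\nabla\hat f(x_k)(x_{k+1}-x_k)\\
&\phantom{:}=y_{k+1}-\oy-Ax_{k+1}-\la d,x_k\ra\la d,x_k-2x_{k+1}\ra r,\\
\beta_k&:=-\nabla\hat\ph(x_k)-\nabla^2_{xx}\hat L(z_k)(x_{k+1}-x_k)
-\nabla\hat f(x_k)^*\lm_{k+1}\\
&\phantom{:}=-Hx_k-\nabla^2_{xx}\hat L(z_k)(x_{k+1}-x_k)
-\nabla\hat f(x_k)^*(\lm_{k+1}-\olm).
\end{align*}
Since $\nabla^2_{xx}\hat L(z_k)\to H$ and $\nabla\hat f(x_k)\to A$, relations
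\eqref{seq} give $\beta_k=o(\|x_k\|)$. We also have $\alpha_k=o(\|x_k\|^2)$. For
$k=2j$ this follows from $\alpha_k=t_j^2(r_j-r+2\la d,h_j\ra r)$. For $k=2j+1$ it
follows from $y_{k+1}=\oy$, $x_{k+1}=o(\|x_k\|^2)$ and $\la d,x_k\ra=o(\|x_k\|)$.

It remains to remove the residuals. The vectors $x_{2j}$ and $x_{2j+1}$ are
asymptotically orthogonal, and all later $x_k$ are of smaller order than both. After
discarding finitely many indices, the balls $U_k:=\B_{\|x_k\|/4}(x_k)$ are therefore
pairwise disjoint. Take a ${\cal C}^\infty$ function $\chi$ that equals $1$ near the
origin and is supported in the unit ball. Put
$\chi_k(x):=\chi(4(x-x_k)/\|x_k\|)$ and
\[
\tilde f(x):=\hat f(x)+\sum_k\chi_k(x)\alpha_k,\qquad
\tilde\ph(x):=\hat\ph(x)+\sum_k\chi_k(x)\la\beta_k,x-x_k\ra.
\]
The sums are locally finite away from the origin. For $i=0,1,2$, the derivatives of
order $i$ of their $k$th terms are $o(\|x_k\|^{2-i})$ uniformly on $U_k$, where
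$\|x\|\ge\frac34\|x_k\|$. Hence both sums are ${\cal C}^2$ on $\R^n$ and vanish at the
origin together with their first and second derivatives. So $(\tilde\ph,\tilde f)$ has
the same second-order data as \eqref{P}. At $x_k$, the sums add $\alpha_k$ to the
value of $\hat f$ and $\beta_k$ to the gradient of $\hat\ph$, and change nothing else
in \eqref{step}. Thus $z_{k+1}$ is an SQP step from $z_k$ for $(\tilde\ph,\tilde f)$,
and (iii) fails.
\end{proof}

\begin{Remark}[\bf comparison with known convergence results]\leavevmode

{\bf(i)} As shown in Section~\ref{s2}, the hypotheses of \cite[Theorem~5.3]{mms}
imply (A), \eqref{qg} and \eqref{pqc}, with no use of parabolic regularity or
derivability. Hence Theorem~\ref{main} contains that theorem. In the parabolically
regular setting, assertion (iv) of Theorem~\ref{exact} is equivalent to the
hypotheses of \cite{mms}, by \cite[Theorems~3.4 and 3.5]{mms}. For $n\ge2$, those
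hypotheses are therefore also necessary there, in the sense of assertion (iii).

{\bf(ii)} The abstract convergence theorems in \cite{bo}, \cite[Theorem~3.2]{is} and
\cite{cdk} require the solution of the generalized equation to be isolated. They do
not give Theorem~\ref{main}; see Example~\ref{ex2}. For polyhedral models, superlinear
convergence of the primal sequence is known from \cite{fis,sa}. Stabilized SQP
methods \cite{hs,ya} solve different subproblems and are not considered here.

{\bf(iii)} Keeping a nonconvex set in the subproblem was proposed by Scholtes
\cite{sch}. For complementarity constraints, Nurkanovi\'c \cite{nu} proves local
convergence under a strong second-order condition and a tailored linear independence
or strict Mangasarian--Fromovitz condition, and also allows inexact Hessians. The
equivalence of (i) and (iv) in Theorem~\ref{exact} covers these sets, and equally
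rank, cardinality and semidefinite complementarity constraints. If $A$ is surjective,
then quadratic growth alone gives assertion (ii) for all of them.
\end{Remark}

The first example shows that \eqref{pqc} lies strictly between the two classical
qualification conditions, even for convex semialgebraic sets.

\begin{Example}[\bf the threshold exponent $3/2$]\label{ex1}
For a rational $p\in(1,2)$, let
\[
\Th=\{y\in\R^2\mid y_2\ge|y_1|^p\},\qquad\ph_0(x)=x_2+\sm x_1^2,\qquad
f(x)=(x_1^2,x_2),\qquad\ox=0.
\]
The unique multiplier is $\olm=(0,-1)$, and $Ah=(0,h_2)$, $H={\rm diag}(1,0)$,
$K=\ker A^*=\R\times\{0\}$. So \eqref{sosc} and the strict Robinson constraint
qualification hold. For $t>0$, the vector $(t,-1)$ is normal to $\Th$ at
$y(t)=(s,s^p)$, where $s=(t/p)^{1/(p-1)}$. Since $y(t)=o(t)$, condition \eqref{dqc}
fails. Hence $M_{\ox}$ is not calm and $S$ is not isolatedly calm.

Let $p>3/2$. In \eqref{pd}, the first coordinate of the base point is $O(t_k^2)$, so
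the first coordinate of the normal is $O(t_k^{2(p-1)})=o(t_k)$. Thus \eqref{pqc} holds,
and so do all assertions of Theorem~\ref{exact}. If $p\le3/2$, then $y(t)=O(t^2)$, so
$(1,0)\in\D(0)$ and all these assertions fail.
\end{Example}

The next example, in the spirit of \cite[Example~3.4]{dmn}, shows that
Theorem~\ref{main} applies to nonisolated KKT points. It also shows that the theorem
would be false for arbitrary localized steps.

\begin{Example}[\bf a nonisolated KKT point]\label{ex2}
Let $\theta\colon\R\to\R$ be the even convex function that equals $s^2$ at $0$ and at
the nodes $s=\pm4^j$, $j\in\mathbb Z$, and is affine between consecutive nodes. Let
$\Th$ be its epigraph, and let $f(x)=x$, $\ph_0(x)=x_2-\frac34x_1^2$, $\ox=0$,
$\olm=(0,-1)$. Since $\theta(s)\ge s^2$, condition \eqref{sosc} holds. Since $A=I$, so
does \eqref{dqc}. Hence Theorem~\ref{main} applies to every problem with these
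second-order data. However, at each positive node we have
$\frac32s\in[\frac54s,5s]=\partial\theta(s)$. So $((s,s^2),(\frac32s,-1))$ is a KKT
pair, and these pairs accumulate at $\oz$. Each of them gives a constant sequence of
localized SQP steps.
\end{Example}

\begin{Example}[\bf two effects of nonconvexity]\label{ex3}
Let $Q:=\{y\in\R^2_+\mid y_1y_2=0\}$ and $\ox=0$.

{\bf(a)} Take $\Th=Q\times\R_-$, $f(x)=(x_1,x_2,-x_1)$, $\ph_0(x)=x_2+\sm x_1^2$ and
$\olm=(0,-1,0)$. Then (A) and \eqref{qg} hold, and $\ker A^*=\R(1,0,1)$. All normals
$\lm$ to $\Th$ near $\olm$ have $\lm_1\le0\le\lm_3$, which gives \eqref{dqc}. So all
assertions of Theorem~\ref{exact} hold. Yet $(1,0,1)\in N_\Th(0)$, and the basic
constraint qualification $N_\Th(\oy)\cap\ker A^*=\{0\}$ fails.

{\bf(b)} Take $n=1$, $\Th=Q$, $f(x)=(x+x^2,-x+x^2)$, $\ph_0(x)=x$ and $\olm=(0,1)$.
This multiplier is a limiting normal but not a regular one. Condition \eqref{qg} holds
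because $\ox$ is an isolated feasible point. Condition \eqref{dqc} holds because
$\ker A^*=\R(1,1)$ and all normals near $\olm$ have $\lm_1=0$. Nevertheless, for
$0<|x|<1/2$ the subproblem is infeasible, since it requires both $(1+2x)\xi\ge x^2$
and $(2x-1)\xi\ge x^2$. Thus the last requirement in (A) cannot be dropped.
\end{Example}

\section{Conclusions}\label{s6}

At a multiplier that is a regular normal, quadratic growth and the parabolic
qualification condition make the basic SQP method with minimizing steps well defined
and superlinearly convergent, whatever the closed set $\Th$. For arbitrary localized
steps and $n\ge2$, the exact condition at a local minimizer is parabolic isolated
calmness of the KKT solution map.

The necessity statement concerns the class of all ${\cal C}^2$ problems with given
second-order data. An individual problem, or a class of smoother problems, may need
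less. We have also not addressed the cost of the subproblems, which can be
considerable for nonconvex $\Th$. Inexact and quasi-Newton versions of
Theorem~\ref{main} are natural next questions.

\end{document}
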